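# The Clique Problem with Multiple-Choice Constraints on Helix-Free Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the clique problem with multiple-choice constraints (CPMC), one selects pairwise compatible nodes, one from each subset of a given partition. Bärmann, Gemander and Merkert described the convex hull of its solutions for the case that the dependency graph is a forest. Besides the trivial constraints, only stable-set inequalities supported on two subsets are needed. We prove that this pairwise formulation is exact for an arbitrary dependency graph whenever it is exact on each of its cycles. This happens precisely when the instance contains no *helix*, a cycle built from unique perfect matchings which winds several times around a cycle of the dependency graph. Conversely, the helix-free instances are the only ones for which the formulation is exact and stays exact when any set of dependencies is dropped. For these instances, it is totally dual integral and has the integer decomposition property. They properly include the cycle-free and the staircase instances. Although detecting a helix is NP-complete, we give a polynomial-time algorithm which, for any instance with linear costs, either solves it or returns a helix.

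**Keywords:** Clique Problem, Multiple-Choice Constraints, Convex-Hull Description, Forbidden Substructure, Total Dual Integrality

**Mathematics Subject Classification:** 90C27 - 90C57 - 90C35

## 1 Introduction

Many scheduling models require one alternative to be chosen for each of several decisions, subject to pairwise compatibility. The clique problem with multiple-choice constraints (CPMC) isolates this structure. Its input is a graph $G$ whose nodes are partitioned into stable sets $V_1,\dots,V_m$, and a clique meeting every $V_i$ is sought. The *dependency graph* joins two subsets if they contain an incompatible pair of nodes.

As the problem is NP-complete, polyhedral work has concentrated on special cases. [BGMS18] gives totally unimodular formulations under *staircase compatibility*, which restricts the graph between any two subsets. [BGM20] allows these graphs to be arbitrary, but requires the dependency graph to be a forest. Its main result (Theorem 3.1 there) describes the convex hull by stable-set inequalities, and its Lemma 4.2 shows that each of them involves at most two subsets. The proof establishes that $G$ is perfect, a property used for constraint satisfaction in [SJ08] as well. For series-parallel dependency graphs, [BGM+23] provides a polynomial-time algorithm and some facets. For bounded treewidth, [KK15] yields a compact extended formulation.

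In this paper, we extend the theorem of [BGM20] to the largest possible class of instances that is closed under dropping dependencies. We show that the *pairwise formulation*, which uses the stable sets within two subsets, is exact on all subgraphs of the dependency graph if and only if it is exact on all of its cycles. We also identify the only obstruction, which we call a *helix*. In its absence, the formulation is even totally dual integral. The convex-hull descriptions for forests and for staircase compatibility both follow at once. Helix-free instances may have an imperfect graph $G$ and a dependency graph of arbitrarily large treewidth, so a different proof is needed. Ours analyses a fractional vertex that becomes a convex combination of solutions as soon as any one dependency is dropped.

Several earlier ideas are related to ours. The form of the theorem is modelled on balanced matrices, where hereditary integrality is characterized by forbidden odd cycles [Ber72, FHO74]. The pairwise formulation is a projection of the basic linear programming (LP) relaxation from constraint satisfaction. [KTŽ15] characterizes the constraint languages for which that relaxation solves every instance, whereas our condition concerns a single instance. Helices that wind twice resemble the invertible pairs which obstruct min-max orderings in [HR09]. Finally, winding cycles are known to be the fractional vertices of the relaxation with node *and* pair variables when the underlying graph is a single cycle [KIO24, Theorem 4.4]. That classification does not extend to two cycles glued at a node [KO26]. To our knowledge, the reduction from arbitrary dependency graphs to cycles and the resulting characterization in the node variables are new.

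Section 2 defines the formulation and the obstruction, and Section 3 proves the characterization. Section 4 treats integer decomposition and algorithms. Section 5 compares the result with the known cases and shows its limits, before we conclude in Section 6.

## 2 Problem Definition and Basic Properties

We write $\chi^U$ for the incidence vector of a set $U$ and $x(U)$ for $\sum_{v\in U}x_v$. Standard facts on total unimodularity and LP duality can be found in [Sch86].

**Definition 2.1.** *(Instances and Dropped Dependencies)* An instance $\mathcal I=(G,\mathcal V)$ of (CPMC) consists of a graph $G=(V,E)$ and a partition $\mathcal V=\{V_1,\dots,V_m\}$ of $V$ into non-empty stable sets. Let $G_{ij}=(V_i\cup V_j,E_{ij})$ be the subgraph induced by $V_i\cup V_j$. The *dependency graph* $\mathcal G=(\mathcal V,\mathcal E)$ contains the edge $ij:=\{V_i,V_j\}$, $i\neq j$, if some $u\in V_i$ and $v\in V_j$ are non-adjacent.

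For $F\subseteq\mathcal E$, an *$F$-solution* is a set $s=\{s_1,\dots,s_m\}$ with $s_i\in V_i$ for all $i$ and $s_is_j\in E$ for all $ij\in F$. We denote the convex hull of their incidence vectors by $P(F)$.

The $\mathcal E$-solutions are the *solutions* of $\mathcal I$. Passing to $F$ amounts to making $G_{ij}$ complete bipartite for all $ij\notin F$. Cycles of $\mathcal G$ are identified with their edge sets and may have chords.

Let $Q(F)\subseteq\mathbb R^V$ be the polytope given by the *pairwise formulation*

$$x(V_i)=1\qquad(\forall V_i\in\mathcal V)\tag{1a}$$

$$x(S)\le 1\qquad(\forall ij\in F)(\forall\text{ stable sets }S\text{ of }G_{ij})\tag{1b}$$

$$x_v\ge 0\qquad(\forall v\in V).\tag{1c}$$

Its integral points are the incidence vectors of the $F$-solutions. Hence $Q(F)=P(F)$ holds if and only if $Q(F)$ has no fractional vertex. We then call the formulation *exact* on $F$. Both polytopes may be empty.

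**Definition 2.2.** *(Coupling)* A *coupling* of $x\in\mathbb R^V$ on $ij\in\mathcal E$ is a vector $y\in\mathbb R^{E_{ij}}_{\ge0}$ such that, for each $v\in V_i\cup V_j$, the edges incident with $v$ have total weight $x_v$.

The following lemma is a standard consequence of the weighted form of Hall's theorem.

**Lemma 2.3.** *A vector $x$ satisfying (1a) and (1c) lies in $Q(F)$ if and only if it has a coupling on every $ij\in F$.*

*Proof.* A coupling has total weight 1, and every edge has at most one end in a stable set. This implies (1b).

Conversely, let $U\subseteq V_i$, and let $N_j(U)$ be its neighbourhood in $V_j$. The set $U\cup(V_j\setminus N_j(U))$ is stable, so (1a) and (1b) give $x(U)\le x(N_j(U))$. Together with $x(V_i)=x(V_j)$, these inequalities guarantee a coupling by the supply-demand theorem [Gal57]. □

Suppose that $x=\sum_s\lambda_s\chi^s$ is a convex combination of $F$-solutions. Then it *induces* on each $ij\in F$ the coupling

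$$y_{uv}=\sum_{s:\ s_i=u,\ s_j=v}\lambda_s.\tag{2}$$

Convex combinations are always written with positive coefficients.

**Definition 2.4.** *(Helix)* Let $V_{i_1},\dots,V_{i_\ell}$, $\ell\ge3$, be the subsets along a cycle $C$ of $\mathcal G$, with positions read modulo $\ell$. A *helix of order $k\ge2$ on $C$* consists of $k$-element sets $U_t\subseteq V_{i_t}$, $t=1,\dots,\ell$, such that

1. each induced graph $G[U_t\cup U_{t+1}]$ has exactly one perfect matching $M_t$, and
2. $M_1\cup\dots\cup M_\ell$ is a single cycle, necessarily of length $k\ell$.

An instance without a helix is *helix-free*.

Note that $G[U_t\cup U_{t+1}]$ may have edges outside $M_t$.

**Lemma 2.5.** *Let $U_t\subseteq V_{i_t}$ be sets satisfying condition 1. Then every connected component $K$ of $M_1\cup\dots\cup M_\ell$ with more than $\ell$ nodes forms a helix.*

*Proof.* Each node has one matching edge to the preceding set and one to the following set. Thus $K$ is a cycle, and $M_t$ restricts to a perfect matching between $K\cap U_t$ and $K\cap U_{t+1}$. These sets therefore have a common size $k\ge2$. A second perfect matching between them, together with the edges of $M_t$ outside $K$, would contradict condition 1. □

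## 3 Polyhedral Description and Total Dual Integrality

This section is devoted to our main result.

**Theorem 3.1.** *For every instance $\mathcal I$ of (CPMC), the following are equivalent:*

*(i) $\mathcal I$ is helix-free.*

*(ii) $Q(C)=P(C)$ for every cycle $C$ of the dependency graph.*

*(iii) $Q(F)=P(F)$ for every $F\subseteq\mathcal E$.*

*(iv) System (1) is totally dual integral for every $F\subseteq\mathcal E$.*

*In particular, for a helix-free instance, system (1) with $F=\mathcal E$ describes the convex hull of the solutions.*

A forest satisfies (i) vacuously. As all stable-set inequalities of $G$ are valid for $P(\mathcal E)$, this recovers [BGM20, Theorem 3.1].

We first verify that a helix is an obstruction.

**Lemma 3.2.** *Let $U_1,\dots,U_\ell$ be a helix of order $k$ on $C$. Let $x$ satisfy (1a) and (1c), with $x_v=1/k$ for all $v\in U_1\cup\dots\cup U_\ell$. Then $x\in Q(C)\setminus P(C)$.*

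*Proof.* The vector $x$ vanishes on each $V_{i_t}\setminus U_t$, and $\chi^{M_t}/k$ is a coupling on $i_ti_{t+1}$. Hence $x\in Q(C)$.

If $y$ is any coupling on this edge, then $ky$ is a fractional perfect matching of the bipartite graph $G[U_t\cup U_{t+1}]$, and so a convex combination of perfect matchings. It follows that $y=\chi^{M_t}/k$.

Now suppose that $x$ is a convex combination of $C$-solutions. By (2), each of them satisfies $s_{i_t}s_{i_{t+1}}\in M_t$ for all $t$. This gives a cycle of length $\ell$ as a subgraph of a cycle of length $k\ell>\ell$, which is impossible. □

### 3.1 The Structure of Fractional Vertices

Throughout this subsection, fix $F\subseteq\mathcal E$ and a vertex $x$ of $Q(F)$, and put $W_i:=\{v\in V_i\mid x_v>0\}$.

**Definition 3.3.** *(Support Graph, Cell)* For $ij\in F$, the *support graph* $H_{ij}$ has node set $W_i\cup W_j$. Its edges are those which have positive weight in at least one coupling of $x$ on $ij$. The node sets of its connected components are the *cells* of $ij$.

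By averaging, there is a single coupling which is positive on exactly the edges of $H_{ij}$. Consequently, every cell $B$ of $ij$ satisfies $x(B\cap V_i)=x(B\cap V_j)>0$. The next lemma says that these equations determine $x$.

**Lemma 3.4.** *Let $z\in\mathbb R^V$ satisfy (1a) and vanish wherever $x$ vanishes. If*

$$z(B\cap V_i)=z(B\cap V_j)\qquad(\forall ij\in F)(\forall\text{ cells }B\text{ of }ij),\tag{3}$$

*then $z=x$.*

*Proof.* Let $d:=z-x$ and $ij\in F$. There are real weights $\delta$ on the edges of $H_{ij}$ whose sum at each node $v$ is $d_v$. To obtain them, take a spanning tree of each cell $B$, put weight zero on all other edges, and determine the weights on the tree by successively removing leaves. The equation at the last node holds because $d(B\cap V_i)=d(B\cap V_j)$.

Let $y$ be a coupling of $x$ which is positive on all edges of $H_{ij}$. For sufficiently small $\varepsilon>0$, the vectors $y\pm\varepsilon\delta$ are couplings of $x\pm\varepsilon d$, and $x\pm\varepsilon d$ satisfy (1a) and (1c). Choosing one $\varepsilon$ for all $ij\in F$, Lemma 2.3 gives $x\pm\varepsilon d\in Q(F)$. Since $x$ is a vertex, $d=0$. □

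It is essential that Lemma 3.4 does not assume $z\in Q(F)$. This lets us apply it to averages of node selections which ignore one dependency.

**Lemma 3.5.** *Let $e=ij\in F$, and suppose that $x\in P(F\setminus\{e\})$. Then the edges of $H_{ij}$ form a perfect matching of $G[W_i\cup W_j]$, and this graph has no other perfect matching.*

*Proof.* Write $x$ as a convex combination of a family $\mathcal S$ of $(F\setminus\{e\})$-solutions. Every $s\in\mathcal S$ is contained in the support of $x$. For $pq\in F\setminus\{e\}$, the induced coupling (2) shows that $s_ps_q$ is an edge of $H_{pq}$. Hence $\chi^s$ satisfies all equations (3) which belong to edges other than $e$.

Form a directed graph whose nodes are the cells of $e$. For each $s\in\mathcal S$, insert an arc from the cell containing $s_i$ to the cell containing $s_j$. Every cell meets $W_i$, and every node of $W_i$ lies in some member of $\mathcal S$. Thus every cell has an outgoing arc, and there is a directed cycle, possibly a loop.

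Let $B_1,\dots,B_k$ be the distinct cells on this cycle, and let $s^1,\dots,s^k\in\mathcal S$ correspond to its arcs. With indices modulo $k$, we have $s^r_i\in B_r$ and $s^r_j\in B_{r+1}$. Define

$$z:=\frac1k\sum_{r=1}^k\chi^{s^r}.$$

For a cell $B$ of $e$, both $z(B\cap V_i)$ and $z(B\cap V_j)$ equal $1/k$ if $B$ is on the directed cycle, and both equal 0 otherwise. Therefore $z$ meets all assumptions of Lemma 3.4, and $z=x$.

It follows that $W_i=\{s^1_i,\dots,s^k_i\}$ and $W_j=\{s^1_j,\dots,s^k_j\}$, that $x$ equals $1/k$ on both sets, and that the cells of $e$ are exactly the pairs $B_r=\{s^r_i,s^{r-1}_j\}$. So $H_{ij}$ is a perfect matching.

If $M$ is any perfect matching of $G[W_i\cup W_j]$, then $\chi^M/k$ is a coupling of $x$. Hence $M$ is contained in $H_{ij}$, and the two coincide. □

**Lemma 3.6.** *Suppose that $x$ is fractional and that $x\in P(F\setminus\{e\})$ for every $e\in F$. Then there is a helix on a cycle contained in $F$.*

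*Proof.* By Lemma 3.5, each $H_{ij}$ with $ij\in F$ is the unique perfect matching between $W_i$ and $W_j$. Let $T$ consist of one spanning tree for each component of $(\mathcal V,F)$. In each tree, choose a root $V_p$ and a node $s_p\in W_p$, and propagate this choice along the matchings of the tree edges. We obtain nodes $s_i\in W_i$, $i=1,\dots,m$, such that $s_is_j$ is an edge of $H_{ij}$ for all $ij\in T$.

If this also held for all $ij\in F\setminus T$, Lemma 3.4 would give $x=\chi^s$, although $x$ is fractional. So it fails for some $ij\in F\setminus T$.

Let $C$ be the unique cycle in $T\cup\{ij\}$, and let $\ell$ be its length. In the union of the matchings along $C$, the nodes of $s$ form a path on $\ell$ nodes from $s_i$ to $s_j$. The partner of $s_i$ in $H_{ij}$ is a further node of the same component. Lemma 2.5 shows that this component is a helix. □

### 3.2 Total Dual Integrality

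A *certificate* over $F$ for an inequality $c^\top x\le\gamma$ consists of multipliers $\alpha_i\in\mathbb R$ for the rows (1a) and $\beta_S\ge0$ for the rows (1b) with

$$\sum_i\alpha_i\chi^{V_i}+\sum_S\beta_S\chi^S\ge c\qquad\text{and}\qquad\sum_i\alpha_i+\sum_S\beta_S\le\gamma.$$

If $Q(F)\ne\emptyset$, every valid inequality has a certificate by LP duality. System (1) is *totally dual integral* if, for every integral $c$ with finite maximum $\gamma$ over $Q(F)$, the inequality $c^\top x\le\gamma$ has an integral certificate.

**Lemma 3.7.** *Suppose that $Q(F')=P(F')$ for all $F'\subseteq F$ and that $Q(F)\neq\emptyset$. Then every inequality $c^\top x\le\gamma$ with $c\in\mathbb Z^V$ and $\gamma\in\mathbb Z$ which is valid for $Q(F)$ has an integral certificate over $F$.*

*Proof.* We use induction on $|F|$. For $F=\emptyset$, take $\alpha_i:=\max_{v\in V_i}c_v$.

Otherwise, choose $e=ij\in F$. Consider the following system for a vector $\pi\in\mathbb R^{V_i\cup V_j}$, which we extend by zeros to $V$:

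$$\pi_u+\pi_v\le0\qquad(\forall uv\in E_{ij})\tag{4a}$$

$$\pi_{s_i}+\pi_{s_j}\ge c(s)-\gamma\qquad(\forall\,(F\setminus\{e\})\text{-solutions }s).\tag{4b}$$

To see that it is feasible, take a real certificate $(\alpha,\beta)$ for $c^\top x\le\gamma$ and put $\pi:=\sum_S\beta_S(\chi^S-\chi^{V_i})$, summing over the rows (1b) which belong to $e$. A stable set contains at most one end of an edge, so (4a) holds. If we discard the multipliers of these rows and add their sum to $\alpha_i$, we obtain a certificate over $F\setminus\{e\}$ for $(c-\pi)^\top x\le\gamma$. This gives (4b).

Up to the signs of its rows, the matrix of (4) is the edge-node incidence matrix of a bipartite multigraph with sides $V_i$ and $V_j$. It is totally unimodular, and the right-hand side is integral. Hence (4) has an integral solution, which we denote by $\pi$ from now on.

By (4b), the inequality $(c-\pi)^\top x\le\gamma$ is valid for the non-empty polytope $P(F\setminus\{e\})=Q(F\setminus\{e\})$. By induction, it has an integral certificate. Since certificates can be added, it remains to find an integral one for $\pi^\top x\le0$.

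Choose an integer $L\ge1$ with $|\pi_v|\le L$ for all $v$. For $t=1-L,\dots,L$, let

$$S_t:=\{u\in V_i\mid\pi_u\ge t\}\cup\{v\in V_j\mid\pi_v\ge1-t\}.$$

These $2L$ sets are stable by (4a), and each $v\in V_i\cup V_j$ belongs to exactly $L+\pi_v$ of them. Thus

$$\pi=\sum_{t=1-L}^{L}\chi^{S_t}-L\chi^{V_i}-L\chi^{V_j}.$$

The multipliers in this representation are integral and sum to zero, as required. □

*Proof of Theorem 3.1.* Suppose that (iii) fails, and let $F$ be inclusion-minimal with $Q(F)\ne P(F)$. A fractional vertex $x$ of $Q(F)$ then lies in $Q(F\setminus\{e\})=P(F\setminus\{e\})$ for each $e\in F$, and Lemma 3.6 yields a helix. Thus (i) implies (iii). Statement (ii) is a special case of (iii), and it implies (i) by Lemma 3.2.

Under (iii), every finite maximum of an integral objective over $Q(F)$ is an integer, so Lemma 3.7 gives (iv). Finally, a totally dual integral system with integral right-hand side defines an integral polyhedron [EG77]. Hence (iv) implies (iii). □

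## 4 Integer Decomposition and Algorithmic Consequences

For integral polytopes whose defining inequalities have slack 0 or 1 at each vertex, integer decomposition is a familiar phenomenon (cf. [OH01]). In our setting, it has a short direct proof.

**Corollary 4.1.** *Let $\mathcal I$ be helix-free, let $k\ge1$ be an integer, and let $z\in\mathbb Z^V$ satisfy $z/k\in Q(\mathcal E)$. Then $z$ is the sum of $k$ incidence vectors of solutions. In particular, if all subsets of a helix-free instance have size $k$, then $V$ can be partitioned into solutions if and only if every $G_{ij}$ has a perfect matching.*

*Proof.* The case $k=1$ is clear, so let $k\ge2$. By Theorem 3.1, $z/k$ is a convex combination of solutions. Let $s$ be one of them; then $z-\chi^s\ge0$.

For $ij\in\mathcal E$, the couplings of $z$ form an integral polytope, by total unimodularity. By (2), one of its points is positive on $s_is_j$, and hence so is one of its integral points. Decreasing this entry by 1 gives a coupling of $z-\chi^s$. Therefore $(z-\chi^s)/(k-1)\in Q(\mathcal E)$, and induction applies.

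For the last statement, take $z=\chi^V$ and use Lemma 2.3. The necessity of the perfect matchings is obvious. □

As observed in [BGM20], the inequalities (1b) can be separated by maximum-flow computations. This does not depend on the shape of $\mathcal G$. Together with the proofs in Section 3.1, it leads to the following method, which needs no promise about its input.

**Algorithm 1** Solving (CPMC) or finding a helix

**Input** An instance $\mathcal I$ and costs $c\in\mathbb Q^V$

1. If $Q(\mathcal E)=\emptyset$, return "infeasible".
2. Set $F\leftarrow\mathcal E$ and compute a cost-minimal vertex $x$ of $Q(F)$. If $x$ is integral, return it.
3. For each $e\in F$, write $x$ as a convex combination of vertices of $Q(F\setminus\{e\})$. As soon as a fractional vertex $x'$ occurs, set $F\leftarrow F\setminus\{e\}$ and $x\leftarrow x'$, and restart Step 3.
4. Return the helix constructed in the proof of Lemma 3.6.

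**Theorem 4.2.** *Algorithm 1 runs in polynomial time and returns a cost-minimal solution, a correct statement of infeasibility, or a helix. In particular, it solves every helix-free instance.*

*Proof.* Steps 1 and 2 are correct because $P(\mathcal E)\subseteq Q(\mathcal E)$. During Step 3, $x$ is always a fractional vertex of $Q(F)$. Each restart shrinks $F$, so there are $O(|\mathcal E|^2)$ decompositions. When Step 3 ends, the assumptions of Lemma 3.6 hold. By Lemma 3.5, the graphs $H_{ij}$ needed in Step 4 are found by computing a perfect matching between $W_i$ and $W_j$.

All polytopes $Q(F)$ are defined by systems with 0/1 coefficients which admit polynomial-time separation. For such polytopes, testing emptiness, finding an optimal vertex and writing a rational point as a convex combination of vertices take polynomial time [GLS88, Chapter 6]. Every point to be decomposed is a vertex of some $Q(F)$, and so has polynomial encoding length. □

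Algorithm 1 may also solve an instance that contains a helix, so it does not recognize the class. An efficient recognition algorithm for all instances is unlikely to exist.

**Theorem 4.3.** *Deciding whether an instance contains a helix is NP-complete, even if all subsets have at most four nodes.*

*Proof.* Uniqueness of a perfect matching can be tested in polynomial time, so the problem is in NP. We reduce from 3-satisfiability, using the familiar encoding by paths with forbidden pairs.

Build a graph $\Gamma$ on junctions $z_0,\dots,z_r$, with one gap between consecutive junctions for each variable and each clause. Bridge the gap of a variable by two internally disjoint paths, one per truth value, and the gap of a clause by three, one per literal. For each occurrence of a literal, *pair* an inner node of its clause path with an inner node of the variable path that makes it false. Take the paths long enough that all paired nodes and junctions have mutual distance at least three. Finally, add the edge $z_rz_0$. The formula is satisfiable if and only if some cycle through $z_rz_0$ contains at most one node of each pair.

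Create two nodes $u^0,u^1$ for each node $u$ of $\Gamma$. The four nodes arising from a pair form one subset, as do the two nodes arising from an unpaired node. For each edge $uv\neq z_rz_0$ of $\Gamma$, the corresponding subsets are joined only by $u^0v^0$ and $u^1v^1$. For $z_rz_0$, use $z_r^0z_0^1$ and $z_r^1z_0^0$ instead. All other pairs of subsets are completely joined.

Each $G_{ij}$ with $ij\in\mathcal E$ has just two edges. A helix must therefore have order 2 and consist of sets $\{u^0,u^1\}$ along a cycle of $\Gamma$ which contains at most one node of each pair. Conversely, such a cycle yields a helix exactly when it uses $z_rz_0$. □

## 5 Special Cases and Limits of the Characterization

### 5.1 Comparison with the Known Cases

Staircase compatibility requires total orders on the subsets which satisfy, among other things, the following condition on every $G_{ij}$ (see [BGM20, Remark 2.9]):

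$$u<u'\text{ in }V_i,\quad v<v'\text{ in }V_j,\quad uv',\,u'v\in E\quad\Longrightarrow\quad uv,\,u'v'\in E.\tag{5}$$

Theorem 3.1 allows us to choose the orders anew for each cycle.

**Corollary 5.1.** *Suppose that for every cycle $C$ of $\mathcal G$ there are total orders on its subsets, possibly depending on $C$, such that (5) holds for all $ij\in C$. Then $\mathcal I$ is helix-free, and (1) with $F=\mathcal E$ is a totally dual integral description of $P(\mathcal E)$.*

*Proof.* Suppose that there is a helix on $C$. If two edges of some $M_t$ crossed, (5) would produce a second perfect matching. So all $M_t$ preserve the orders. The smallest elements of the sets $U_t$ then form a cycle of length $\ell$ in $M_1\cup\dots\cup M_\ell$, a contradiction. □

The next example shows that the helix-free class is larger than the two earlier classes together.

**Example 5.2.** Let $\Gamma$ be a bipartite graph on $\{1,\dots,m\}$ with minimum degree at least two. For each edge $ij$ of $\Gamma$, take an arbitrary bipartite graph with non-empty sides $A_{ij}$ and $A_{ji}$, all these sets being disjoint. Put $V_i:=\bigcup_jA_{ij}$. Let $G_{ij}$ consist of the chosen graph and all edges between $V_i\setminus A_{ij}$ and $V_j\setminus A_{ji}$. Join all other pairs of subsets completely. The dependency graph is then $\Gamma$.

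This instance is helix-free. Suppose that a helix passes through $V_h,V_i,V_j$ in this order and meets $V_i$ in $U$. All nodes of $V_i\setminus A_{ij}$ have the same neighbours in $V_j$, so uniqueness of the matching gives $|U\setminus A_{ij}|\le1$. Likewise, $|U\setminus A_{ih}|\le1$. Hence $U$ consists of one *forward* node in $A_{ij}$ and one *backward* node in $A_{ih}$. Every matching edge joins a forward node to a backward node. Since the cycles of $\Gamma$ are even, the matchings close up after one round, a contradiction.

Now take $\Gamma=K_{n,n}$, $n\ge3$, which has treewidth $n$, and let each chosen graph be a single edge. This encodes the assignment problem. Write $u_{ab}$ for "row $a$ chooses column $b$" and $v_{ab}$ for "column $b$ chooses row $a$". Then $u_{ab}$ and $v_{a'b'}$ are incompatible if and only if exactly one of $a=a'$ and $b=b'$ holds. The nodes $u_{11},v_{21},u_{31},u_{32},v_{12}$ induce a 5-cycle in the complement of $G$, and thus in $G$. So $G$ is not perfect.

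Nor is this instance staircase. Given any orders, take $w'<w<w''$ in some $V_i$, and choose $j$ with $A_{ij}=\{w\}$. Let $A_{ji}=\{v\}$ and $v'\in V_j\setminus\{v\}$. One of the edges $w'v'$ and $w''v'$ crosses $wv$. Condition (5) would then require $wv'\in E$, which is false.

### 5.2 Exactness without Dropping Dependencies

If $\mathcal G$ is a *cactus*, meaning that each edge lies on at most one cycle, helices also decide exactness for the given instance itself, provided that no node is superfluous.

**Corollary 5.3.** *Suppose that $\mathcal G$ is a cactus and that every node of $G$ belongs to a solution. Then $Q(\mathcal E)=P(\mathcal E)$ if and only if $\mathcal I$ is helix-free.*

*Proof.* One direction is Theorem 3.1. For the other, let $U_1,\dots,U_\ell$ be a helix of order $k$ on $C$. No component of $(\mathcal V,\mathcal E\setminus C)$ contains two subsets of $C$, since otherwise an edge of $C$ would lie on a second cycle.

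For each $w\in U_t$, choose a solution $s^w$ containing $w$. On the subsets in the component of $V_{i_t}$, let $x$ agree with $\frac1k\sum_{w\in U_t}\chi^{s^w}$. On any remaining components, let it agree with the incidence vector of a fixed solution. Then $x$ has a coupling on every edge outside $C$, and $x\in Q(C)\setminus P(C)$ by Lemma 3.2. Since $P(\mathcal E)\subseteq P(C)$, we obtain $x\in Q(\mathcal E)\setminus P(\mathcal E)$. □

For general dependency graphs, further constraints can cut off the fractional points of a helix. The quantifier over $F$ in Theorem 3.1 (iii) is therefore needed.

**Example 5.4.** Let $V_t=\{a_t,b_t\}$ for $t=1,2,3$ and $V_4=\{h_1,h_2,h_3\}$. Between different subsets, the incompatible pairs are $b_th_t$ as well as $a_ta_{t'}$ and $a_th_{t'}$ for $t\ne t'$. Lemma 2.3 forces $x_{a_t}=x_{h_t}$ on $Q(\mathcal E)$. So $Q(\mathcal E)$ is the convex hull of the three solutions $\{h_t,a_t\}\cup\{b_{t'}\mid t'\ne t\}$. Nevertheless, the cycle $a_1b_2a_3b_1a_2b_3$ is a helix of order 2.

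### 5.3 Stable Sets Meeting More than Two Subsets

If $\mathcal G$ has no triangle, every stable set meets at most two subsets, by the argument of [BGM20, Lemma 4.2]. In that case, (1) is equivalent to the *full formulation*, which uses all stable sets. In the presence of triangles, the full formulation is still exact for helix-free instances. However, its exactness on every cycle does not imply its exactness for the whole instance.

**Example 5.5.** Let $V_1=\{u_1,u_2,u_3\}$, $V_2=\{v_1,v_2,v_3\}$, $V_3=\{p,p'\}$ and $V_4=\{q,q'\}$. Between different subsets, the only incompatibilities are those of $u_2$ with $v_2$, of $p$ with $u_2,u_3,v_2,v_3$, and of $q$ with $u_1,u_2,v_1,v_2$. The dependency graph has one 4-cycle and two triangles.

On the 4-cycle, (5) holds for the orders given by the indices, $p<p'$ and $q'<q$. If only the dependencies of one triangle are kept, the complement of the resulting graph is chordal. For the triangle on $V_1,V_2,V_3$, the sequence $q,q',p',u_1,v_1,u_3,v_3,u_2,v_2,p$ is a perfect elimination order, and the other triangle is symmetric. The resulting graph is thus perfect, so the stable-set and non-negativity constraints describe its clique polytope [GLS88], of which (1a) defines a face. Altogether, the full formulation is exact on each cycle.

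In the whole instance, put $x_{p'}=x_{q'}=2/3$ and $x_v=1/3$ otherwise. Every stable set has at most three nodes, and those containing $p'$ or $q'$ lie within $V_3$ or $V_4$. So $x$ satisfies the full formulation. But $p$ forces $u_1$ and $q$ forces $u_3$, so that $x_{u_2}+x_{v_2}+x_p+x_q\le1$ is valid for $P(\mathcal E)$. This inequality is violated by $x$.

## 6 Conclusions

We have shown that the pairwise stable-set formulation of (CPMC) is exact on all subgraphs of the dependency graph precisely when the instance has no helix. This extends the convex-hull theorem for forests, includes staircase compatibility, and yields total dual integrality and integer decomposition for all helix-free instances. For an arbitrary instance with linear costs, one can either solve it or exhibit a helix in polynomial time.

Two questions remain open here. The instances in the proof of Theorem 4.3 are infeasible, and we do not know the complexity of detecting a helix when every node belongs to a solution. It would also be of interest to turn the helices found by Algorithm 1 into cutting planes or branching rules, and to test them on timetabling instances with few cycles.
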